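\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}
\DeclareMathOperator{\arcosh}{arcosh}

\title{On the largest gap between the eigenvalue and the logarithmic least squares optimal completions}
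\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent
``\emph{Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise.}''\footnote{~Source: \citet{Tukey1962}.}
\end{small}

\begin{abstract}
\noindent
The eigenvalue and the logarithmic least squares optimal completions of an incomplete pairwise comparison matrix with a connected graph are known to coincide for $n \leq 4$ alternatives. We study how far apart they can be for $n \geq 5$. If a comparison is the only missing one in its two rows, its eigenvalue optimal estimate is shown to lie between the geometric mean of the two smallest and that of the two largest indirect estimates. This range is exact, and it shrinks to a point for $n=4$. For such a comparison, the ratio of the two estimates is bounded by an explicit function of $n$ and the optimal eigenvalue $\lambda$. The bound equals one for $n=4$ and is asymptotically attained as $\lambda - n \to \infty$, uniformly in $n$. Over all connected graphs, the largest logarithm of the ratio subject to $\lambda \leq n + \delta$ is found up to absolute constants: it is of order $(n\delta)^{3/2}$ if $n \delta \leq 1$, and of order $n \log (1+\delta)$ otherwise.

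\vspace{.5em}\noindent
\textit{Keywords}: Analytic Hierarchy Process (AHP); eigenvalue method; incomplete pairwise comparisons; logarithmic least squares method; worst-case analysis

\vspace{.5em}\noindent
\textbf{\emph{MSC} class}: 15A83, 15B48, 90B50, 91B08

\vspace{.5em}\noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

In the Analytic Hierarchy Process \citep{Saaty1977}, priorities are derived from ratio judgements on pairs of alternatives. If some judgements are unavailable, they are often chosen to make the matrix as consistent as possible. Minimising the dominant eigenvalue, as suggested by \citet{Shiraishi1998}, gives the \emph{eigenvalue optimal completion}. The objective function of \citet{Crawford1985} gives the \emph{logarithmic least squares optimal completion}. Both are unique if the known comparisons form a connected graph \citep{Bozoki2010}. The latter requires only a system of linear equations, so it is useful to know how well it can stand in for the former.

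\citet{Csato2024} prove that the two completions are identical for at most four alternatives. They also present a matrix of order five whose only missing entry is estimated as $0.1705$ by one method and as $0.1798$ by the other. This rules out exact coincidence in general. However, the difference is about five per cent, which leaves open whether their theorem survives in an approximate form. The recent survey of \citet[Section~3]{Csato2026} reports the same theorem and example, and we are not aware of any published bound on the difference.

Related studies address other questions. For complete matrices, \citet{Kulakowski2022} bound the distance of the two priority vectors in terms of inconsistency. \citet{Tekile2023} compare completion methods by simulation. For a single missing entry, \citet[Section~5]{Agoston2024} obtain the lexicographically optimal completion from the \emph{indirect estimates} $a_{ik} a_{kj}$, while \citet[Theorem~9]{Furtado2025} use the smallest and the largest of them to describe all completions that do not worsen the most inconsistent triad. The eigenvalue optimal estimate is harder to locate because it depends on the whole matrix.

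The current paper determines how far the theorem of \citet{Csato2024} can be extended quantitatively. The first two results concern a comparison that is the only missing one in its two rows. Theorem~\ref{Theo1} gives the exact range of its eigenvalue optimal estimate when the indirect estimates are fixed. The coincidence for $n=4$ follows without computer algebra, whereas for $n=5$ the two methods can express opposite preferences of arbitrary strength. Theorem~\ref{Theo2} bounds the ratio of the two estimates by the level of inconsistency, with an asymptotically exact constant. Theorem~\ref{Theo3} allows any connected graph and finds the worst case, up to absolute constants in the exponent, for every $n \geq 5$ and every level of inconsistency. The underlying construction shows that the two completions can contradict each other by a factor exponential in $n$, even if all known entries are on the Saaty scale and the inconsistency index tends to zero.

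Section~\ref{Sec2} collects the definitions and the optimality conditions. The bounds and the matching examples are given in Section~\ref{Sec3}, and Section~\ref{Sec4} concludes.

\section{Basic definitions and optimality conditions} \label{Sec2}

The identity matrix is denoted by $\bI$ and the matrix of ones by $\bJ$. Logarithms are natural.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}:
An $n \times n$ matrix $\bA = [a_{ij}]$ with unit diagonal is an \emph{incomplete pairwise comparison matrix} if, for all $i \neq j$, either $a_{ij} = 1/a_{ji} > 0$ or both entries are missing. Its \emph{graph} has the alternatives as vertices and the known comparisons as edges. A \emph{completion} assigns positive reciprocal values to the missing entries.
\end{definition}

The graph is assumed to be connected throughout. As in \citet{Csato2024}, the filled entries are not restricted to a scale.

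\begin{definition}
\emph{Logarithmic least squares optimal completion}:
Let $\mathbf{x} \in \mathbb{R}^n$ minimise the sum of $(\log a_{ij} - x_i + x_j)^2$ over the known entries. The completion $\bB = [b_{ij}]$ has $b_{ij} = e^{x_i - x_j}$ at every missing position.
\end{definition}

Equivalently, $\mathbf{x}$ solves the normal equations
\begin{equation} \label{eq_normal}
\sum_{j: \, a_{ij} \text{ is known}} \left( \log a_{ij} - x_i + x_j \right) = 0 \qquad \text{for all } i.
\end{equation}

\begin{definition}
\emph{Eigenvalue optimal completion}:
The completion $\bC = [c_{ij}]$ has the smallest dominant eigenvalue among all completions. This \emph{optimal eigenvalue} is denoted by $\lambda$, and the inconsistency index is $CI = (\lambda - n)/(n-1)$.
\end{definition}

\begin{lemma} \label{Lemma1}
Both optimal completions exist and are unique. The dominant eigenvalue is a convex function of the logarithms of the filled entries.
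\end{lemma}

\begin{proof}
These are results of \citet[Section~3, Theorems~2 and 4]{Bozoki2010}.
\end{proof}

\begin{definition}
\emph{Rescaling}:
A \emph{rescaling} replaces every entry $a_{ij}$ by $d_i a_{ij} / d_j$, where $d_1, \dots, d_n > 0$.
\end{definition}

If $\bA$ is rescaled, then $\bB$ and $\bC$ are rescaled in the same way. Hence $\lambda$ and the ratios $c_{ij}/b_{ij}$ do not change.

Let $\mathbf{v}$ and $\mathbf{w}$ be positive left and right dominant eigenvectors of a completion $[c_{ij}]$. The derivative of its dominant eigenvalue with respect to $\log c_{ij}$ is $(v_i c_{ij} w_j - v_j c_{ji} w_i)/\mathbf{v}^\top \mathbf{w}$ \citep{Harker1987}. By Lemma~\ref{Lemma1}, the completion is eigenvalue optimal if and only if
\begin{equation} \label{eq_foc}
v_i c_{ij} w_j = v_j c_{ji} w_i \qquad \text{at every missing position } (i,j).
\end{equation}

\begin{lemma} \label{Lemma2}
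A completion is eigenvalue optimal if and only if it has a rescaling $[e^{f_{ij}}]$ such that $f_{ij} = 0$ at every missing position and, for some positive vector $\mathbf{u}$ and number $\mu$,
\begin{equation} \label{eq_balance}
\sum_j u_j \sinh f_{ij} = 0 \quad \text{and} \quad \sum_j u_j \cosh f_{ij} = \mu u_i \qquad \text{for all } i.
\end{equation}
In this case, $\mu = \lambda$.
\end{lemma}

\begin{proof}
Equations~\eqref{eq_balance} say that $\mathbf{u}$ is both a left and a right dominant eigenvector. Any completion gets this property after the rescaling $d_i = \sqrt{v_i/w_i}$. If the two eigenvectors are equal, \eqref{eq_foc} reduces to $f_{ij} = 0$.
\end{proof}

With the normalisation $\sum_i u_i = \mu$, the second equation of \eqref{eq_balance} alone implies
\begin{equation} \label{eq_u}
\mu (u_i - 1) = \sum_j (\cosh f_{ij} - 1) u_j, \qquad u_i \geq 1, \qquad \sum_i (u_i - 1) = \mu - n.
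\end{equation}
This is a variant of the argument of \citet{Saaty1977} for $\lambda \geq n$.

\begin{definition}
\emph{Isolated missing comparison}:
A missing comparison $(p,q)$ is \emph{isolated} if rows $p$ and $q$ contain no missing entries other than $a_{pq}$ and $a_{qp}$. Its \emph{indirect estimates} are the $m = n-2$ numbers $r_k = a_{pk} a_{kq}$, $k \neq p,q$.
\end{definition}

For an isolated missing comparison, the alternatives are labelled such that $p = n-1$, $q = n$, and $r_1 \leq \dots \leq r_m$. We write $b = b_{pq}$ and $c = c_{pq}$. Subtracting equation $q$ of \eqref{eq_normal} from equation $p$ gives
\begin{equation} \label{eq_b}
b = (r_1 r_2 \cdots r_m)^{1/m}.
\end{equation}
Exchanging $p$ and $q$ replaces $b$, $c$, and all indirect estimates by their reciprocals.

\section{The main results} \label{Sec3}

\subsection{The exact range of an isolated estimate}

Let $n \geq 4$ and let $(p,q)$ be an isolated missing comparison. Define the vectors $\alpha, \beta \in \mathbb{R}^m$ by $\alpha_k = \sqrt{r_k/c}$ and $\beta_k = 1/\alpha_k$. Then $\bC$ can be rescaled to
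\begin{equation} \label{eq_form}
\begin{bmatrix}
\bH & \beta & \alpha \\
\alpha^\top & 1 & 1 \\
\beta^\top & 1 & 1
\end{bmatrix},
\end{equation}
where $\bH$ is a complete pairwise comparison matrix of order $m$. As $\bH$ is a proper principal submatrix of a positive matrix, its dominant eigenvalue is below $\lambda$. Therefore, the $m \times m$ matrices
\[
\bR = (\lambda \bI - \bH)^{-1} \qquad \text{and} \qquad
\bR_0 = (\lambda \bI - \bJ)^{-1} = \frac{1}{\lambda} \left( \bI + \frac{\bJ}{\lambda - m} \right)
\]
are positive. We first eliminate the alternatives $1, \dots, m$, as in the Perron complement of \citet{Meyer1989}.

\begin{lemma} \label{Lemma3}
The numbers $\alpha^\top \bR \alpha$ and $\beta^\top \bR \beta$ are equal. Their common value $N$ satisfies
\[
N \leq \lambda - 2 - \tfrac{1}{2} \, \alpha^\top \left( \bR + \bR^\top \right) \beta,
\]
with equality if $\bH = \bJ$.
\end{lemma}

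\begin{proof}
Let $\mathbf{v}$ and $\mathbf{w}$ be the dominant eigenvectors of \eqref{eq_form}. The first $m$ coordinates of $\mathbf{w}$ form the vector $\bR (w_p \beta + w_q \alpha)$, and those of $\mathbf{v}$ form $\bR^\top (v_p \alpha + v_q \beta)$. Rows $p$ and $q$ and column $p$ give, respectively,
\begin{align*}
(\lambda - 1 - \alpha^\top \bR \beta) \, w_p & = (1 + \alpha^\top \bR \alpha) \, w_q, \\
(\lambda - 1 - \beta^\top \bR \alpha) \, w_q & = (1 + \beta^\top \bR \beta) \, w_p, \\
(\lambda - 1 - \alpha^\top \bR \beta) \, v_p & = (1 + \beta^\top \bR \beta) \, v_q.
\end{align*}
By \eqref{eq_foc}, $w_q/w_p = v_q/v_p$, so the first and the third equations imply the first claim. The first two equations lead to
\[
2 (\lambda - 1) - \alpha^\top \left( \bR + \bR^\top \right) \beta = (1+N) \left( \frac{w_q}{w_p} + \frac{w_p}{w_q} \right) \geq 2(1+N).
\]
If $\bH = \bJ$, then $\bR$ is symmetric, and the same two equations force $w_p = w_q$.
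\end{proof}

The next lemma is the key step. It limits the effect of the comparisons among the other alternatives.

\begin{lemma} \label{Lemma4}
The matrix $\bM = \frac{1}{2} (\bR + \bR^\top) - \bR_0$ is entrywise non-negative, and $M_{kk} \leq \sum_{l \neq k} M_{ll}$ for all $k$.
\end{lemma}

\begin{proof}
A \emph{walk} of length $s \geq 0$ is a sequence $W = (k_0, \dots, k_s)$ in $\{ 1, \dots, m \}$ whose consecutive terms are different. Let $h(W) = h_{k_0 k_1} \cdots h_{k_{s-1} k_s}$. The non-negative matrix $\bH - \bI$ has zero diagonal and spectral radius below $\lambda - 1$. Thus $\bR = \sum_{s \geq 0} (\bH - \bI)^s / (\lambda-1)^{s+1}$, and $R_{kl}$ is the sum of $h(W)/(\lambda-1)^{s+1}$ over all walks from $k$ to $l$. The same holds for $\bR_0$ with $h(W)$ replaced by one. Reversing a walk inverts $h(W)$. Consequently, $M_{kl}$ is the sum of
\[
\omega(W) = \frac{h(W) + 1/h(W) - 2}{2 (\lambda - 1)^{s+1}} \geq 0
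\]
over all walks from $k$ to $l$.

Walks of length zero have $\omega(W) = 0$. For $s \geq 1$, cyclic shifts permute the closed walks of length $s$ and preserve $\omega$. Hence the contribution of length $s$ to $M_{kk}$ is
\[
\sum_{W \text{ closed, of length } s} \omega(W) \, \frac{\left| \{ 0 \leq j < s : k_j = k \} \right|}{s}.
\]
No two cyclically consecutive terms are equal, so the fraction is at most $1/2$. Therefore, $M_{kk}$ is at most half of the trace of $\bM$.
\end{proof}

\begin{theorem} \label{Theo1}
Let $n \geq 4$, and consider an isolated missing comparison $(p,q)$ with indirect estimates $r_1 \leq \dots \leq r_m$.
\begin{itemize}
\item[(a)] Its eigenvalue optimal estimate satisfies
\[
\sqrt{r_1 r_2} \leq c \leq \sqrt{r_{m-1} r_m}.
\]
\item[(b)] Let $n \geq 5$ and $r_1 < r_m$. Keep rows $p$ and $q$ fixed, and let all other comparisons be known and vary over the positive numbers. Then the set of values of $c$ is exactly the open interval $\left( \sqrt{r_1 r_2}, \sqrt{r_{m-1} r_m} \right)$.
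\end{itemize}
\end{theorem}

\begin{proof}
Let $t = m-2 = n-4$, $y_k = \beta_k^2 = c/r_k$, and $z = \sqrt{y_{m-1} y_m}$. The upper bound in (a) is equivalent to $z \leq 1$. Write $y_k = z e^{\varphi_k}$. Then
\[
\varphi_1 \geq \dots \geq \varphi_{m-1} = - \varphi_m \geq 0.
\]

\step{Step 1: The bounds}
We have $\beta_k \beta_l - z^2 \alpha_k \alpha_l = 2z \sinh \left( (\varphi_k + \varphi_l)/2 \right)$, which is non-negative unless $k = l = m$. By Lemma~\ref{Lemma4},
\[
\beta^\top \bM \beta - z^2 \alpha^\top \bM \alpha \geq 2z \sum_k M_{kk} \sinh \varphi_k \geq 2z \sinh \varphi_{m-1} \left( \sum_{k<m} M_{kk} - M_{mm} \right) \geq 0.
\]
Lemma~\ref{Lemma3} now gives $(1 - z^2) N \geq \beta^\top \bR_0 \beta - z^2 \alpha^\top \bR_0 \alpha$. Substitute the formula for $\bR_0$, and factorise $(\sum_k \beta_k)^2 - z^2 (\sum_k \alpha_k)^2$. The hyperbolic sines with indices $m-1$ and $m$ cancel, thus
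\begin{equation} \label{eq_key}
(1 - z^2) \lambda N \geq 2z \sum_{k=1}^{t} \sinh \varphi_k + \frac{4z}{\lambda - m} \left( \sum_{k=1}^{t} \sinh \frac{\varphi_k}{2} \right) \left( \sum_{k=1}^{m} \cosh \frac{\varphi_k}{2} \right).
\end{equation}
The right-hand side is non-negative and $N > 0$, hence $z \leq 1$. If $n \geq 5$ and $r_1 < r_m$, then $t \geq 1$ and $\varphi_1 > 0$, hence $z < 1$. The lower bound and its strict version follow by exchanging $p$ and $q$.

\step{Step 2: Approaching the endpoints}
A rescaling with $d_p = d_q = 1$ does not change $c$, so we may assume that $a_{pk} = a_{kq} = \sqrt{r_k}$ for all $k$. Then $\bH$ in \eqref{eq_form} is the submatrix of $\bA$ on the first $m$ alternatives, and the first claim of Lemma~\ref{Lemma3} reads
\begin{equation} \label{eq_c}
c^2 = \frac{\sum_{i,j} R_{ij} \sqrt{r_i r_j}}{\sum_{i,j} R_{ij} / \sqrt{r_i r_j}}.
\end{equation}
Fix $k \neq l$. Let $h_{kl} = \tau \geq 1$, $h_{lk} = 1/\tau$, and let all other entries of $\bH$ be one. Consider $\tau \to \infty$.

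The dominant eigenvalue is at least the geometric mean of the entries along any cycle, so $\lambda^3 \geq a_{pk} \tau a_{lp} \to \infty$. On the other hand, fill the missing entry with one, divide row $k$ by $\sqrt{\tau}$, and multiply column $k$ by $\sqrt{\tau}$. All entries become $O(\sqrt{\tau})$, so $\lambda = O(\sqrt{\tau})$. It follows that the largest entry $R^\ast$ of $\bR$ is bounded away from zero, since $R^\ast \geq R_{kl} \geq \tau/\lambda^2$.

If $i \neq k$, then row $i$ of $\bH$ has no entry above one, and $\lambda \bR = \bI + \bH \bR$ implies $\lambda R_{ij} \leq 1 + m R^\ast$. If $j \neq l$, the same bound follows from $\lambda \bR = \bI + \bR \bH$. Therefore, $R_{ij}/R^\ast \to 0$ for all $(i,j) \neq (k,l)$, and \eqref{eq_c} yields $c \to \sqrt{r_k r_l}$. The choices $(k,l) = (1,2)$ and $(k,l) = (m-1,m)$ give the two endpoints.

\step{Step 3: The intermediate values}
The dominant eigenvalue is jointly continuous in $\bH$ and the filled entry, and $c$ is its unique minimiser on the fixed compact interval of (a). Hence $c$ is a continuous function of $\bH$. The set of possible matrices $\bH$ is connected, so the values of $c$ form an interval.
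\end{proof}

\begin{remark}
Theorem~\ref{Theo1} contains the theorem of \citet{Csato2024} for any number of missing entries. Let $n=4$. Every filled entry $c_{ij}$ remains optimal when it is the only comparison deleted from $\bC$. Since $m=2$, part (a) gives $c_{ij}^2 = \prod_{k \neq i,j} c_{ik} c_{kj}$. This means $\log c_{ij} = x_i - x_j$ for $x_i = \frac{1}{4} \sum_k \log c_{ik}$. Then $\mathbf{x}$ solves \eqref{eq_normal}, and $\bC = \bB$.
\end{remark}

\begin{corollary} \label{Cor1}
If $n \geq 4$, the two estimates of an isolated missing comparison satisfy
\[
\max \left\{ \frac{c}{b}, \frac{b}{c} \right\} \leq \left( \frac{r_m}{r_1} \right)^{\frac{n-4}{n-2}}.
\]
For each $n$ and each value of $r_m/r_1$, the right-hand side is the supremum of the left-hand side.
\end{corollary}

\begin{proof}
By \eqref{eq_b} and Theorem~\ref{Theo1}(a), $(c/b)^m \leq \prod_{k=1}^{m-2} \left( \sqrt{r_{m-1} r_m}/r_k \right) \leq (r_m/r_1)^{m-2}$. The bound on $b/c$ is symmetric. Sharpness is trivial if the right-hand side is one. Otherwise, apply Theorem~\ref{Theo1}(b) with $r_1 = \dots = r_{m-2} < r_{m-1} = r_m$.
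\end{proof}

\begin{example}
In the example of \citet[Lemma~2]{Csato2024}, the indirect estimates are $1/12$, $1/12$, and $5/7$. By changing the three comparisons among the other alternatives, $c$ can be moved anywhere strictly between $1/12 \approx 0.0833$ and $\sqrt{5/84} \approx 0.2440$, while $b \approx 0.1705$ is unaffected. If the indirect estimates are $\rho^{-5}$, $\rho$, and $\rho$ with $\rho > 1$, then $b = 1/\rho$ but $c$ can be arbitrarily close to $\rho$. Five alternatives and one missing entry thus allow opposite preferences of any strength.
\end{example}

\subsection{An isolated estimate at a given level of inconsistency}

The matrices in Step~2 above have unbounded inconsistency. We now fix the optimal eigenvalue instead of the indirect estimates. For $n \geq 4$ and $\lambda \geq n$, let
\[
U_n(\lambda) = \left( \frac{\left[ \lambda (\lambda - n + 2) \right]^{n-4}}{(n-3)^{n-3}} \right)^{\frac{1}{n-2}}.
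\]
In particular, $U_4(\lambda) = 1$ and $U_5(\lambda) = \sqrt[3]{\lambda (\lambda - 3)/4}$.

\begin{theorem} \label{Theo2}
The following statements hold.
\begin{itemize}
\item[(a)] If $n \geq 4$, the two estimates of an isolated missing comparison satisfy
\[
\max \left\{ \frac{c}{b}, \frac{b}{c} \right\} \leq U_n(\lambda).
\]
\item[(b)] For every $n \geq 5$ and $\lambda \geq n$, there is a matrix of order $n$ with one missing comparison and optimal eigenvalue $\lambda$ such that
\[
\frac{c}{b} \geq \left( 1 - \frac{4}{\sqrt{\lambda - n + 2}} \right) U_n(\lambda).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, and write $D = \lambda - m = \lambda - n + 2$.

\step{Step 1: The upper bound}
The case $n=4$ follows from Corollary~\ref{Cor1}, so let $t \geq 1$. By symmetry, assume that $c \geq b$. Let $\varphi$ be the mean of $\varphi_1, \dots, \varphi_t$, and let $y = z e^{\varphi}$. By \eqref{eq_b}, $(c/b)^m = z^2 y^t$. Since $z \leq 1$, we have $y \geq 1$.

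The functions $\sinh$ and $\cosh$ are convex on $[0,\infty)$. Drop the last two hyperbolic cosines in \eqref{eq_key} and apply Jensen's inequality:
\[
(1 - z^2) \lambda N \geq 2 z t \left( 1 + \frac{t}{D} \right) \sinh \varphi = \frac{\lambda - 2}{D} \, t \left( y - \frac{z^2}{y} \right) \geq \frac{\lambda - 2}{D} \, t \left( y - z^2 \right).
\]
The Cauchy--Schwarz inequality gives $\alpha^\top \bR_0 \beta \geq (m + m^2/D)/\lambda = m/D$. Hence $N \leq \lambda - 2 - m/D$ by Lemmas~\ref{Lemma3} and \ref{Lemma4}. With $\Phi = \lambda D - m$, this implies $\lambda N D/(\lambda - 2) \leq \Phi$. Therefore, $t (y - z^2) \leq (1 - z^2) \Phi$, that is,
\[
t y + (\Phi - t) z^2 \leq \Phi.
\]
Note that $\Phi \geq 2n - m > m > t$. The inequality of arithmetic and geometric means for $t+1$ terms leads to
\[
\left( \frac{c}{b} \right)^m = z^2 y^t \leq \frac{\Phi^{t+1}}{(\Phi - t)(t+1)^{t+1}} \leq \frac{(\Phi + m)^t}{(t+1)^{t+1}} = U_n(\lambda)^m.
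\]
The second inequality holds because, by Bernoulli's inequality and $tm/\Phi < t < m-1$,
\[
\left( 1 - \frac{t}{\Phi} \right) \left( 1 + \frac{m}{\Phi} \right)^t \geq 1 + \frac{t}{\Phi} \left( m - 1 - \frac{tm}{\Phi} \right) \geq 1.
\]

\step{Step 2: The extremal family}
For $\tau \geq 1$, let $a_{pm} = a_{mq} = \sqrt{\tau}$, let $(p,q)$ be missing, and let all other comparisons be one. The indirect estimates are $1, \dots, 1, \tau$, and $\bH = \bJ$. Put $s = m-1$, $\eta = \sqrt{c}$, and $\xi = \sqrt{\tau/c}$. Then $\beta = (\eta, \dots, \eta, 1/\xi)^\top$, and $\eta, \xi \geq 1$ by Theorem~\ref{Theo1}. Denote the sums of the coordinates of $\alpha$ and $\beta$ by $\sigma_\alpha$ and $\sigma_\beta$. Lemma~\ref{Lemma3} provides three expressions for $\lambda N$:
\begin{equation} \label{eq_three}
\frac{s}{\eta^2} + \xi^2 + \frac{\sigma_\alpha^2}{D} = s \eta^2 + \frac{1}{\xi^2} + \frac{\sigma_\beta^2}{D} = \lambda (\lambda - 2) - m - \frac{\sigma_\alpha \sigma_\beta}{D}.
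\end{equation}
The last one is below $\lambda^2$. Consequently,
\begin{equation} \label{eq_crude}
\xi \leq \lambda, \qquad \eta \leq \lambda, \qquad \sigma_\alpha \leq s + \xi \leq 2 \lambda, \qquad s \eta \leq \sigma_\beta \leq \lambda \sqrt{D}.
\end{equation}
The optimal eigenvalue is continuous in $\tau$, being a minimum over the interval $[1,\tau]$. It equals $n$ at $\tau = 1$, and it is unbounded as $\tau = \xi^2 \eta^2 \leq \lambda^4$. Hence every $\lambda \geq n$ occurs in this family.

\step{Step 3: The lower bound}
There is nothing to prove if $D \leq 16$, so let $\lambda > D > 16$. By \eqref{eq_crude}, the last expression in \eqref{eq_three} is at least $\lambda^2 - 3 \lambda - 2 \lambda^2/\sqrt{D}$. Since $\sigma_\beta \leq s \eta + 1$ and $D + s < \lambda$, the middle one is at most
\[
s \eta^2 \left( 1 + \frac{s}{D} \right) + 1 + \frac{2 s \eta + 1}{D} \leq \frac{s \eta^2 \lambda}{D} + 2 + \frac{2 \lambda}{\sqrt{D}} \leq \frac{s \eta^2 \lambda}{D} + \lambda.
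\]
As $4 \lambda \leq \lambda^2/\sqrt{D}$, we obtain $\eta^2 \geq (1 - 3/\sqrt{D}) \lambda D/s$. Thus
\[
\left( \frac{c}{b} \right)^m = \frac{\eta^{2s}}{\xi^2} \geq \left( 1 - \frac{3}{\sqrt{D}} \right)^{m} \frac{(\lambda D)^s}{s^s \lambda^2} = \left( 1 - \frac{3}{\sqrt{D}} \right)^{m} \frac{D}{\lambda} \, U_n(\lambda)^m.
\]
Finally, $(D/\lambda)^{1/m} = (1 + m/D)^{-1/m} \geq e^{-1/D} \geq 1 - 1/\sqrt{D}$, which proves (b).
\end{proof}

The ratio of the two bounds in Theorem~\ref{Theo2} tends to one whenever $\lambda - n \to \infty$. Two special cases are worth stating.

\begin{corollary} \label{Cor2}
Consider the supremum of $c/b$ over the matrices of order $n \geq 5$ with one missing comparison and optimal eigenvalue $\lambda$.
\begin{itemize}
\item[(a)] If $n$ is fixed and $\lambda \to \infty$, it is $(1 + o(1)) \, (n-3)^{-\frac{n-3}{n-2}} \, \lambda^{\frac{2(n-4)}{n-2}}$.
\item[(b)] If $CI > 0$ is fixed and $n \to \infty$, it is $(1 + o(1)) \, CI \, (1 + CI) \, n$.
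\end{itemize}
\end{corollary}

\begin{proof}
Both expressions are asymptotic to $U_n(\lambda)$. In (b), substitute $\lambda = n + (n-1) CI$.
\end{proof}

Hence no positive threshold on $CI$ keeps the two estimates within a constant factor for all $n$, even if only one comparison is missing.

\subsection{Arbitrary patterns of missing entries}

In a sparse graph, small discrepancies can accumulate. The following construction uses blocks of order four. Each block, taken alone, has the same optimal completion under the two methods, but the chain of them does not.

\begin{definition}
\emph{Chain matrix}:
Let $1 \leq k \leq (n-1)/4$ and $\theta > 0$. The \emph{chain matrix} $\bA(n,k,\theta)$ has $k$ disjoint blocks of four alternatives. Block $s$ consists of two \emph{ends} $g_s, h_s$ and two \emph{middle} alternatives. Its known comparisons are
\[
a_{h_s g_s} = e^{\theta/2} \qquad \text{and} \qquad a_{g_s j} = a_{j h_s} = e^{\theta/4} \text{ for both middle alternatives } j.
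\]
Further comparisons of value one, called \emph{links}, join $h_s$ to $g_{s+1}$ for $s < k$, and $h_k$ to each of the $n - 4k$ alternatives outside the blocks. All other comparisons are missing. The labels are chosen such that $g_1 = 1$ and alternative $n$ is outside the blocks.
\end{definition}

\begin{lemma} \label{Lemma5}
Let $\ell = 3 \left( \cosh (\theta/3) - 1 \right)$. The chain matrix has the following properties.
\begin{itemize}
\item[(a)] $b_{1n} = 1$ and $c_{1n} = e^{-k \gamma}$, where
\[
\gamma \geq \max \left\{ \frac{\theta - \log 16}{6}, \; \frac{1}{2} \left( 1 - \frac{1}{\cosh (\theta/4)} \right) \tanh \frac{\theta}{2} \right\}.
\]
\item[(b)] $\lambda - n \leq \ell$. If $\ell \leq 1$, then also $\lambda - n \leq 8 k \ell / n$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $\mathbf{x} = \mathbf{0}$ solves \eqref{eq_normal}, so $b_{1n} = 1$.

For $\psi \in [0,\theta]$, let $\phi = (\theta - \psi)/2$ and $\gamma = \theta/2 - \psi$. Rescale the matrix such that $d_{g_s}/d_j = d_j/d_{h_s} = e^{\gamma/2}$ for the middle alternatives $j$ of each block, and $d$ is constant along the links. Fill all missing positions with one. The resulting matrix $[e^{f_{ij}}]$ has $f_{g_s j} = f_{j h_s} = \phi$ and $f_{h_s g_s} = \psi$, while $f$ vanishes on all other pairs. It is a rescaling of a completion whose $(1,n)$ entry is $e^{-k\gamma}$.

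Let $\mu$ be the dominant eigenvalue of the symmetric matrix $\bS(\psi) = [\cosh f_{ij}]$, and let $\mathbf{u}$ be the associated eigenvector with sum $\mu$. The matrix $\bS(\psi)$ is invariant under permuting the blocks, and under exchanging the two ends or the two middle alternatives of a block. So $\mathbf{u}$ has a common value $P$ at the ends and a common value $Q$ at the middle alternatives. By \eqref{eq_u}, it equals one outside the blocks, and
\begin{equation} \label{eq_PQ}
\begin{aligned}
\mu (P - 1) & = (\cosh \psi - 1) P + 2 (\cosh \phi - 1) Q, \\
\mu (Q - 1) & = 2 (\cosh \phi - 1) P.
\end{aligned}
\end{equation}
Subtraction gives $(\mu + 2 \cosh \phi - 2)(P - Q) = (\cosh \psi - 1) P$, hence $P \geq Q$.

The first equation of \eqref{eq_balance} holds automatically except at the ends, where it requires $P \sinh \psi - 2 Q \sinh \phi = 0$. The left-hand side is continuous in $\psi$, negative at $\psi = 0$, and positive at $\psi = \theta$. Take a root $\psi \in (0,\theta)$. By Lemma~\ref{Lemma2}, the corresponding completion is eigenvalue optimal. Furthermore, $P \geq Q$ implies
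\[
\sinh \psi \leq 2 \sinh \phi.
\]
Since $2 \sinh \phi \leq \sinh (\phi + \log 2)$, we get $\psi \leq \phi + \log 2$, which is equivalent to $\gamma \geq (\theta - \log 16)/6$. Since $2 \sinh \phi < \sinh 2\phi$, we also get $\psi < 2 \phi$, thus $\phi > \theta/4$. By the mean value theorem,
\[
2 \gamma = 2 \phi - \psi \geq \frac{\sinh 2 \phi - 2 \sinh \phi}{\cosh 2 \phi} = \left( 1 - \frac{1}{\cosh \phi} \right) \tanh 2 \phi.
\]
The last expression is increasing in $\phi$, which proves (a).

For (b), choose $\psi = \phi = \theta/3$ instead. The dominant eigenvalue of $[e^{f_{ij}}]$ is the Rayleigh quotient of its symmetric part $\bS(\theta/3)$ at the right eigenvector of $[e^{f_{ij}}]$. Therefore, $\lambda \leq \mu$. The row sums of $\bS(\theta/3)$ are at most $n + \ell$, so $\mu \leq n + \ell$. Moreover, \eqref{eq_PQ} gives $n (P - 1) \leq \ell P$. If $\ell \leq 1$, then $P \leq 2$ and $P - 1 \leq 2 \ell/n$. By \eqref{eq_u}, $\mu - n \leq 4k(P-1) \leq 8 k \ell/n$.
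\end{proof}

\begin{corollary} \label{Cor3}
Let $n \geq 5$ and $k = \lfloor (n-1)/4 \rfloor$. There is a matrix of order $n$, whose known entries are $1$, $3$, $4$, $9$ and their reciprocals, such that
\[
CI < \frac{4.5}{n-1}, \qquad b_{1n} = \left( \frac{4}{3} \right)^{k/2}, \qquad c_{1n} \leq \left( \frac{16}{27} \right)^{k/3}.
\]
\end{corollary}

\begin{proof}
In the chain, take $a_{g_s j} = 3$, $a_{j h_s} = 4$, and $a_{h_s g_s} = 9$, and keep the links. This is a rescaling of $\bA(n,k,\log 108)$ with $d_{g_s}/d_{h_s} = \sqrt{4/3}$. Lemma~\ref{Lemma5} gives the value of $b_{1n}$, as well as $c_{1n} \leq (4/3)^{k/2} (16/108)^{k/6} = (16/27)^{k/3}$. Finally, $\ell = \frac{3}{2} (108^{1/3} + 108^{-1/3}) - 3 < 4.5$.
\end{proof}

Chain matrices turn out to be the worst case up to a constant in the exponent. Denote by $\Delta(n,\delta)$ the supremum of $\max_{i,j} \left| \log (c_{ij}/b_{ij}) \right|$ over all incomplete pairwise comparison matrices of order $n$ with a connected graph and $\lambda \leq n + \delta$.

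\begin{theorem} \label{Theo3}
There is an absolute constant $\kappa > 0$ such that, for all $n \geq 5$ and $\delta > 0$,
\[
\kappa \, \Psi(n,\delta) \leq \Delta(n,\delta) \leq 7 \, \Psi(n,\delta), \qquad \text{where} \quad
\Psi(n,\delta) =
\begin{cases}
(n \delta)^{3/2} & \text{if } n \delta \leq 1, \\
n \log (1 + \delta) & \text{if } n \delta > 1.
\end{cases}
\]
\end{theorem}

\begin{proof}
We begin with the examples.

\step{Step 1: The lower bound}
The second bound in Lemma~\ref{Lemma5}(a) is positive, increasing, and asymptotic to $\theta^3/128$ as $\theta \to 0$. The first one grows linearly. Hence $\gamma \geq \kappa_0 \min \{ \theta^3, \theta \}$ for an absolute constant $\kappa_0 > 0$.

We choose $k$ and $\ell$, which determines $\theta = 3 \arcosh (1 + \ell/3)$. Note that $\theta \geq 3 \log (1 + \ell/3) \geq \log (1 + \ell)$. In addition, $\theta \geq \min \{ \sqrt{\ell}, 1 \}$ because $\cosh x - 1 \leq x^2$ on $[0,1]$.
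\begin{itemize}
\item If $\delta \leq 1$ and $n \delta \leq 8$, let $k = 1$ and $\ell = n \delta/8$. Then $k \gamma \geq \kappa_0 (n \delta/8)^{3/2}$.
\item If $\delta \leq 1$ and $n \delta > 8$, let $k = \lfloor n \delta/8 \rfloor$ and $\ell = 1$. Then $k \gamma \geq \kappa_0 n \delta/16$.
\item If $\delta > 1$, let $k = \lfloor (n-1)/4 \rfloor \geq n/8$ and $\ell = \delta$. Then $k \gamma \geq \kappa_0 n \log (1 + \delta)/8$.
\end{itemize}
In each case, $1 \leq k \leq (n-1)/4$, and $\lambda \leq n + \delta$ by Lemma~\ref{Lemma5}(b). Since $\Psi(n,\delta) \leq \min \{ (n\delta)^{3/2}, n \delta \}$, the lower bound holds with $\kappa = \kappa_0/23$.

\step{Step 2: Reduction of the upper bound to a path}
Take any matrix with $\lambda \leq n + \delta$ and any missing position $(p,q)$. Rescale it as in Lemma~\ref{Lemma2}, so that $c_{pq} = 1$, and let $\sum_i u_i = \lambda$. Summing the first equation of \eqref{eq_u} and using $u_j \geq 1$ gives
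\begin{equation} \label{eq_energy}
\sum_{\text{edges } ij} (\cosh f_{ij} - 1) \leq \frac{\lambda (\lambda - n)}{2} \leq \frac{(n + \delta) \delta}{2}.
\end{equation}

We use the standard unit electrical current from $p$ to $q$ \citep{Doyle1984}. Let $\mathbf{L}$ be the Laplacian matrix of the graph, and let $\pi$ solve $\mathbf{L} \pi = \mathbf{e}_p - \mathbf{e}_q$, where $\mathbf{e}_i$ is the $i$th unit vector. Equations~\eqref{eq_normal} say that $(\mathbf{L} \mathbf{x})_i = \sum_j f_{ij}$. Hence
\[
\log b_{pq} = x_p - x_q = \pi^\top \mathbf{L} \mathbf{x} = \sum_{\text{edges } ij} (\pi_i - \pi_j) f_{ij}.
\]
Multiplying the first equation of \eqref{eq_balance} by $\pi_i u_i$ and summing over $i$ gives
\[
0 = \sum_{\text{edges } ij} (\pi_i - \pi_j) u_i u_j \sinh f_{ij}.
\]
The differences $\pi_i - \pi_j$ form a unit flow from $p$ to $q$. It has no directed cycle because $\pi$ decreases along it, so it is a convex combination of simple paths $\Gamma$ from $p$ to $q$. Consequently,
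\begin{equation} \label{eq_paths}
\left| \log b_{pq} \right| \leq \max_{\Gamma} \sum_{ij \in \Gamma} |f_{ij}|
\qquad \text{and} \qquad
\left| \log b_{pq} \right| \leq \max_{\Gamma} \sum_{ij \in \Gamma} \left| f_{ij} - u_i u_j \sinh f_{ij} \right|.
\end{equation}

\step{Step 3: The upper bound for $\delta \geq 1$}
Extend the first sum in \eqref{eq_paths} by zeros to $n$ terms. Jensen's inequality and \eqref{eq_energy} imply
\[
\left| \log b_{pq} \right| \leq n \arcosh \left( 1 + \frac{(n + \delta) \delta}{2n} \right) \leq n \log \left( 2 + \delta + \delta^2 \right) \leq 2 n \log (1 + \delta).
\]

\step{Step 4: The upper bound for $\delta < 1$}
Let $X = n \delta$. The sum in \eqref{eq_energy} is at most $X$, so $|f_{ij}| \leq \sqrt{2X}$ and $\sinh |f_{ij}| \leq \sqrt{X(X+2)}$. Each term of the second sum in \eqref{eq_paths} is at most
\[
\left( \sinh |f_{ij}| - |f_{ij}| \right) + (u_i u_j - 1) \sinh |f_{ij}|.
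\]
For $x \geq 0$, we have $\sinh x - x \leq \min \{ 1,x \} (\cosh x - 1)$. Indeed, one bound is equivalent to $1 - e^{-x} \leq x$, and the other follows by integrating the increasing function $\cosh - 1$ over $[0,x]$. A simple path meets every vertex in at most two edges, thus \eqref{eq_u} gives $\sum_{ij \in \Gamma} (u_i u_j - 1) \leq 2 \delta + \delta^2 \leq 3 \delta$. Altogether,
\[
\left| \log b_{pq} \right| \leq X \min \left\{ 1, \sqrt{2X} \right\} + 3 \delta \sqrt{X(X+2)}.
\]
Recall that $\delta \leq X/5$. If $X \leq 1$, the right-hand side is at most $(\sqrt{2} + 3\sqrt{3}/5) X^{3/2} < 3 X^{3/2}$. If $X > 1$, it is at most $X + 3 \delta (X + 1) \leq 4.6 X < 7 n \log (1 + \delta)$, because $\log (1 + \delta) \geq \delta \log 2$.
\end{proof}

\section{Conclusion} \label{Sec4}

The coincidence found by \citet{Csato2024} is the case $n=4$ of inequalities that hold for an isolated missing comparison at every size $n \geq 4$. The eigenvalue optimal estimate cannot go beyond the geometric mean of the two most extreme indirect estimates on either side, and with four alternatives there are only two indirect estimates. From five alternatives on, this is the only restriction that the two rows impose, apart from the exclusion of the endpoints.

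For arbitrary connected graphs, Theorem~\ref{Theo3} shows when an approximate coincidence can be guaranteed by the inconsistency index alone. As $n$ grows, a threshold on $CI$ keeps all ratios $c_{ij}/b_{ij}$ bounded if and only if it is $O(1/n^2)$, and forces them to one if and only if it is $o(1/n^2)$. These are worst-case statements; they do not say that the two completions are far apart for typical data.

Some questions remain open:
\begin{itemize}
\item Theorem~\ref{Theo2} is asymptotically exact only as $\lambda - n \to \infty$. What is the exact largest ratio for small matrices with low inconsistency?
\item What are the best constants in Theorem~\ref{Theo3}, and which graphs attain them?
\item How do the bounds change if the filled entries are also restricted to the interval $[1/9, 9]$?
\end{itemize}

\end{document}
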